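# Polyline Fitting under Min-Sum Criteria with One Extra Joint

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much extra freedom does a polynomial-time algorithm need to match the best $k$-joint polyline for a set of planar points under a min-sum criterion? We show that a single jump is enough. For rational input and freely placed joints, we compute in polynomial time a piecewise-linear function with at most $k+1$ pieces and at most one discontinuity whose error does not exceed the $k$-joint optimum. Closing the jump gives a polyline with $k+1$ joints. The result holds for $L_1$- and $L_2$-fitting, and for all nonnegative continuous losses made of convex pieces of degree at most two. For this wider class, the extra joint cannot be avoided unless P = NP.

## 1 Introduction

A polyline with few joints is a standard summary of a trend in planar data. Under the uniform metric, the best polyline with $k$ joints can be found quickly [9, 10]. Sums of absolute or squared vertical errors are also easy to minimize by dynamic programming if the pieces need not meet; see [1, 13] for faster approximations. The difficulty arises when a min-sum criterion is combined with continuity.

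Exact least-squares methods for the continuous problem go back to Hudson [11]; they enumerate the positions of the joints among the data (see also [4]). Bellman and Roth [3] restrict the joints to a grid, which Goldberg *et al.* [8] refine adaptively. The dynamic programs of [5, 15] are exact when the joints have prescribed candidate abscissae, but come with no polynomial bound. Narula and Dey [14] treat one joint shared by many series.

The closest work is that of Aronov, Asano, Katoh, Mehlhorn and Tokuyama [2]. Let $z_k$ be the least error of a $k$-joint polyline. For the $L_1$ and $L_2$ criteria, they reach error $z_k$ with $(1+\epsilon)k$ joints in time $n^{O(1/\epsilon)}$. Their algorithm solves short blocks by enumeration and allows about $\epsilon k$ jumps between blocks. They also reach error $(1+\epsilon)z_k$ with $k$ joints by a fully polynomial-time approximation scheme (FPTAS). We know of no better published bound on the number of jumps or of extra joints.

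In this paper, we ask how many jumps are really needed, and show that one suffices for every $k$. We assume rational input, freely placed joints, and nonnegative continuous losses made of convex pieces of degree at most two. In time polynomial in the input length and $1/\epsilon$, we compute a $k$-joint polyline $P$, and a fit $P'$ with at most $k+1$ pieces and one jump, whose errors satisfy
$$E(P')\le z_k\qquad\text{and}\qquad E(P)\le z_k+\epsilon\,\bigl(z_k-E(P')\bigr).$$
This strengthens both guarantees of [2]. The number of joints needed to reach $z_k$ drops from $(1+\epsilon)k$ to $k+1$. The excess error with $k$ joints drops from $\epsilon z_k$ to $\epsilon(z_k-z_{k+1})$. On the other hand, our running time is only weakly polynomial, and its exponent is large.

We also show that the result is tight for our class of losses. With no extra joint the problem is NP-hard. If joints must lie at data abscissae, or if the polyline lies in three-space, it remains NP-hard with $k^{1-\eta}$ extra joints, for any fixed $0<\eta<1$. These reductions use nonconvex losses, and we make no hardness claim for $L_1$ or $L_2$.

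For $L_1$ and $L_2$, *three* extra joints are easy to achieve: run the FPTAS with $\epsilon=1/n$, and add a spike that fits the worst point exactly. This argument needs the extra joints to remove a noticeable fraction of the error. It uses additional pieces, so it does not reduce the number of jumps needed with $k+1$ pieces. It also fails for one or two extra joints, which may remove no error at all.[^1]

Why should one jump help? Suppose that an optimal polyline has a joint directly above or below a data point. We can cut it there in two ways, giving that point to the left part or to the right part. If either cut permits a substantial saving, the saving pays for approximating everything else. If neither does, both left parts are nearly optimal. The loss of the point at the joint is then nearly the difference of two optimal prefix errors, which tells us where to look for the joint. We do not know the optimal prefix errors, so we measure savings against the prefixes that the algorithm has actually found. The portals and the dynamic program over lines are adapted from [2]. The rule for placing the portals and its analysis are the new ingredients.

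[^1]: For the points $(0,1)$ and $(i,0)$, $1\le|i|\le4$, the $L_1$ errors are $z_0=z_1=z_2=1$. Indeed, a 2-joint polyline $f$ is convex, or it is concave on one side of $0$, say on $[0,4]$. Then $2f(0)\le f(-1)+f(1)$ or $f(0)\le\frac23(f(1)+f(2)+f(3))-f(4)$. In both cases $f(0)\le\sum_{i\ne0}|f(i)|$.

## 2 Preliminaries

The input consists of rational abscissae $x_1<\dots<x_n$ with $n\ge2$, an integer $1\le k\le n$, and *losses* $\rho_1,\dots,\rho_n\colon\mathbb R\to[0,\infty)$. The line $x=x_i$ is *column* $i$.

We require each loss to be *admissible*. This means that it is continuous, and that finitely many rational *subdivision points* split $\mathbb R$ into *pieces*, on each of which it is a convex polynomial of degree at most two with rational coefficients. The loss itself need not be convex. The $L_1$ and $L_2$ criteria are $\rho_i(v)=|v-y_i|$ and $\rho_i(v)=(v-y_i)^2$. Their weighted and truncated versions, and the quantile and Huber losses, are also admissible when their parameters are rational. By subdividing further, we assume that each loss has a subdivision point and is monotone on each piece. Let $L$ be the binary length of the input.

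A *polyline* is a continuous piecewise-linear function on an interval, by default $[x_1,x_n]$. Its *joints* are the interior points where the slope changes, and its *links* are the maximal segments of its graph. A *$k$-joint polyline* has at most $k$ joints. The words "left of" and "right of" are always strict. Put
$$E_{\le q}(f)=\sum_{i\le q}\rho_i(f(x_i)),\qquad E_{>q}(f)=\sum_{i>q}\rho_i(f(x_i)),\qquad E(f)=E_{\le n}(f).$$
Let $z_k$ be the infimum of $E$ over $k$-joint polylines. Let $U=\sum_i\rho_i(0)$, so that $z_k\le U$.

A *one-jump fit* consists of a polyline on $[x_1,x_q]$ and a polyline on $[x_{q+1},x_n]$, for some $1\le q<n$, with at most $k-1$ joints in total. It has at most $k+1$ links. Connecting its two parts by a segment gives a $(k+1)$-joint polyline with the same error. Every $k$-joint polyline gives a one-jump fit with the same error: cut it at a joint, or anywhere if it has none.

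We use two facts about convex quadratic programs. A feasible program that is bounded below attains its minimum [6]. If its data are rational, an optimal solution and its value have polynomial length and can be computed in polynomial time [12].

**Lemma 2.1** *Let $\xi_1<\dots<\xi_m$ with $m\ge2$. The vectors of values at these abscissae of $j$-joint polylines are exactly those of the functions*
$$ax+b+\sum_{s=1}^{j}\sigma_s\bigl(\alpha_s(x-\xi_{q_s})_++\beta_s(x-\xi_{q_s+1})_+\bigr),$$
*where $1\le q_s<m$, $\sigma_s=\pm1$ and $\alpha_s,\beta_s\ge0$.*

**Proof:** A $j$-joint polyline is an affine function plus $j$ multiples of functions $(x-u)_+$. If $u=\lambda\xi_q+(1-\lambda)\xi_{q+1}$ with $0\le\lambda\le1$, then $(x-u)_+$ agrees with $\lambda(x-\xi_q)_++(1-\lambda)(x-\xi_{q+1})_+$ at every $\xi_i$. This identity converts either form into the other. □

**Lemma 2.2** *The value $z_k$ is attained. Moreover, there is a power of two $\gamma=2^{-\mathrm{poly}(L)}$, computable in polynomial time, with the following property. Any rational $k$-joint polyline can be converted in polynomial time into one with no larger error, and the result is optimal if the original error is below $z_k+\gamma$.*

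**Proof:** A *type* is a choice of the $q_s$ and $\sigma_s$ in Lemma 2.1, applied to $x_1,\dots,x_n$, together with a closed piece of each $\rho_i$ that is to contain the value at $x_i$. Minimizing $E$ within a type is a convex quadratic program of size polynomial in $L$. There are finitely many types, so $z_k$ is attained.

The optimal values of the feasible types have denominators at most $2^{p(L)}$ for a fixed integer polynomial $p$. Distinct ones therefore differ by at least $\gamma=2^{-2p(L)}$. It suffices to solve the program of a type containing the given polyline. □

## 3 Fitting a tame polyline

Throughout this section, we fix a rational tolerance $\delta>0$ and a finite set $\Pi$ of rational points on the columns, called *portals*. We assume that $(x_i,v)\in\Pi$ for every subdivision point $v$ of $\rho_i$. We show that a few lines suffice to follow a good polyline until it has a joint in a place where the portals are too sparse.

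### 3.1 Flattening the losses

The portals divide each column into open *prime intervals*. A prime interval of column $i$ is *flat* if $\rho_i$ varies by at most $\delta$ on it. A joint is *stiff* if it lies in a prime interval that is not flat. Thus a joint that is not stiff lies off the columns, at a portal, or in a flat prime interval.

Define $\tilde\rho_i$ to be the constant $\sup_J\rho_i$ on each flat prime interval $J$, and to equal $\rho_i$ elsewhere. Let $\tilde E$ be the corresponding error. The functions $\tilde\rho_i$ are lower semicontinuous, and
$$E\le\tilde E\le E+n\delta. \tag{1}$$

Represent the line $y=ax+b$ by the point $(a,b)$ of the dual plane. The lines dual to the portals divide this plane into relatively open *faces*, namely vertices, edges and cells. Let $\varphi$ be a face and $I$ an interval of indices, possibly empty. On $\varphi$, each value $ax_i+b$ stays at one portal or in one prime interval. Hence $\sum_{i\in I}\tilde\rho_i(ax_i+b)$ agrees on $\varphi$ with a convex polynomial $Q_{\varphi,I}(a,b)$ of degree at most two.

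If $Q_{\varphi,I}$ has a minimum on the affine hull of $\varphi$, we call its minimizer with the least $a^2+b^2$ a *candidate line*. There are $O(n^2|\Pi|^2)$ candidates, and each can be found by linear algebra.

A polyline is *tame* if all its links, except possibly the last, lie on candidate lines. Restricting a tame polyline to an initial interval keeps it tame.

**Lemma 3.1** *Let $x_1<u\le x_n$, and let $f$ be a polyline with at most $j$ joints left of $u$. There is a polyline $h$ with the following properties.*

1. *It agrees with $f$ on $[u,x_n]$ and has at most $j$ joints left of $u$.*
2. *$E(h)\le E(f)+n\delta$.*
3. *If $x_1<w\le u$ and $h$ has no stiff joint left of $w$, then $h$ is tame on $[x_1,w]$.*

**Proof:** Let $H$ be the set of polylines with property 1. We first check that $\tilde E$ attains its minimum on $H$. Apply Lemma 2.1 to $u$ and the columns left of it, and fix the value at $u$ to be $f(u)$. For each of these columns, choose a portal or the closure of a prime interval to contain the value, and use the polynomial expression of $\tilde\rho_i$ there. We obtain finitely many convex quadratic programs. By lower semicontinuity, each objective is at least $\tilde E$ on its feasible set. Each member of $H$ gives equality in some program. Thus the best of their optima minimizes $\tilde E$ on $H$.

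Among the minimizers, keep those with the fewest joints left of $u$, say $j_0$. Among these, choose $h$ to minimize the sum of $a^2+b^2$ over the lines of its $j_0+1$ links on $[x_1,u]$.

This last minimum exists. A minimizing sequence has bounded lines and joints, so they converge along a subsequence. The limit belongs to $H$ and has at most $j_0$ joints left of $u$. By lower semicontinuity it minimizes $\tilde E$. It therefore has exactly $j_0$ such joints, so no link has degenerated, and its lines are the limits of the lines.

Since $f\in H$, property 2 follows from (1).

For property 3, let $e$ be a link of $h$ on $[x_1,w]$ other than the last. Its joints are left of $w$, so they are not stiff. Let $\ell$ be the line of $e$, and let $\varphi$ be the face containing $\ell$. Let $I$ index the columns that meet $e$ at a point other than a joint.

Replace $\ell$ by a nearby line $\ell'\in\varphi$, and move each joint of $e$ to the intersection of $\ell'$ with the adjacent line. The adjacent lines have slopes different from that of $\ell$, so the joints move continuously. For $\ell'$ close to $\ell$, we obtain a polyline $h'\in H$ with $j_0$ joints left of $u$. Each joint of $e$ falls into one of three cases.

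- A joint off the columns stays between the same two columns.
- A joint at a portal does not move, because every line of $\varphi$ passes through that portal.
- A joint in a flat prime interval may move, but $h'$ still passes through that interval. The flattened loss of its column does not change.

Consequently,
$$\tilde E(h')-\tilde E(h)=Q_{\varphi,I}(\ell')-Q_{\varphi,I}(\ell).$$
Thus $\ell$ is a local minimizer of $Q_{\varphi,I}$ on the affine hull of $\varphi$, and by convexity it is a global one. If another minimizer had smaller $a^2+b^2$, moving $\ell$ slightly toward it would preserve $\tilde E$ and contradict the choice of $h$. Hence $\ell$ is a candidate line. □

### 3.2 Computing the best tame polylines

For $0\le j\le k$ and $1\le q\le n$, let $W(j,q)$ be the least value of $E_{\le q}$ over tame $j$-joint polylines on $[x_1,x_q]$. This definition uses the original losses. Any single segment is tame, so $0\le W(j,q)\le U$ and $W(j,1)=\min\rho_1$.

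**Lemma 3.2** *The table $W$, with a polyline attaining each entry, can be computed in time polynomial in the lengths of the input, $\Pi$ and $\delta$.*

**Proof:** Let $X$ consist of $x_1,\dots,x_n$ and the abscissae in $[x_1,x_n]$ at which two candidates cross. Consider paths that run along candidates from $x_1$ to a point $\xi\in X$, change lines at most $j$ times, and leave $\xi$ along a candidate $\ell$. For each $(\xi,\ell,j)$, a left-to-right dynamic program finds the least error of such a path on the columns up to $\xi$.

A tame polyline on $[x_1,x_q]$ with a joint follows such a path to some $\xi<x_q$. It then follows $\ell$ to its last joint, which lies in $[\xi,\xi']$ for the successor $\xi'$ of $\xi$ in $X$. It ends along an arbitrary line $\lambda$, which serves the columns in $[\xi',x_q]$. The only constraint on $\lambda$ is that $\lambda-\ell$ has weakly opposite signs at $\xi$ and $\xi'$. Conversely, every such choice gives a tame polyline, with at most one joint in addition to the changes of line in the path.

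Fix one of the two sign patterns, and a closed cell of the arrangement dual to the subdivision points. The best $\lambda$ is then the solution of a convex quadratic program in two variables. We try all these choices. A polyline with no joint is found in the same way, without the sign constraint. □

### 3.3 Adding portals

We will know the approximate loss at a joint, and will need to ensure that this joint is not stiff.

**Lemma 3.3** *Let $r$ be a column, and let $c$ and $G>0$ be rational. By adding $O(1+G/\delta)$ portals per piece of $\rho_r$, we can ensure that no joint $(x_r,v)$ with $|\rho_r(v)-c|\le2G$ is stiff. This remains true when more portals are added. Each new portal can be computed in polynomial time, and its length is polynomial in $L$, the length of $\delta$, and $\log(2+|c|+G)$.*

**Proof:** A piece on which $\rho_r$ is constant needs no portals. On any other piece, $\rho_r$ is strictly monotone, and it tends to infinity if the piece is unbounded.

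Put $J_m=[m\delta/3,(m+1)\delta/3]$ for integers $m$. Consider each $m$ such that $J_m$ meets $[c-2G-\delta,\,c+2G+\delta]$ and is contained in the range of $\rho_r$ on the piece. By doubling and bisection, find a rational $v_m$ in the piece with $\rho_r(v_m)\in J_m$, and make $(x_r,v_m)$ a portal. This gives the stated bounds.

Suppose that $v$ is in the piece, $|\rho_r(v)-c|\le2G$, and $\rho_r(v)\in J_m$. Then $v$ lies between $v_{m-1}$ and $v_{m+1}$. If one of these is undefined, replace it by the corresponding end of the piece, which is then finite and is a portal. Between these two portals, $\rho_r$ stays in $J_{m-1}\cup J_m\cup J_{m+1}$, an interval of length $\delta$. So $(x_r,v)$ is a portal or lies in a flat prime interval. Further portals preserve this property. □

## 4 Fitting a polyline with one jump

We may assume that $1/\epsilon$ is a positive integer. Put $\theta=\epsilon/8$.

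### 4.1 The algorithm

The *scales* are the numbers $\gamma,2\gamma,4\gamma,\dots$, up to the first one that is at least $2U$. For each scale $G$, we perform a *forward pass* with tolerance $\delta=\theta G/n$. The pass starts with the subdivision points as its only portals. In each round $t=1,\dots,kn$, it does the following.

1. Compute the table $W_t$ of Lemma 3.2 for the current portals.
2. For all $0\le d<k$ and $1<r<n$, apply Lemma 3.3 to column $r$ with
$$c=W_t(d,r)-W_t(d,r-1).$$

Let $A(j,q)$ be the least value of $W_t(j,q)$ over all rounds of all forward passes.

We also perform *backward passes*, which are forward passes on the instance reflected in the $y$-axis. Let $B(j,q)$ be the least error on columns $q+1,\dots,n$ that they obtain with at most $j$ joints. Each entry of $A$ and $B$ comes with a polyline attaining it.

The output $P$ is obtained by applying Lemma 2.2 to the polyline of $A(k,n)$. For $0\le j<k$ and $1\le q<n$, the tables give a one-jump fit with error
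$$A(j,q)+B(k-1-j,q). \tag{2}$$
The output $P'$ is the best among these fits and a one-jump fit obtained by cutting $P$.

The number of scales is polynomial in $L$. A pass applies Lemma 3.3 at most $(kn)^2$ times, each time with $G/\delta=8n/\epsilon$. Since always $|c|\le U$, the bound on the lengths of the portals does not grow from round to round. The running time is thus polynomial in $L$ and $1/\epsilon$.

### 4.2 Cuts and gains

Let $0\le j<k$ and $1\le q<n$. We call $(j,q)$ a *cut* of a polyline $f$ *at* $u$ if $x_q\le u\le x_{q+1}$, and $f$ has at most $j$ joints left of $u$ and at most $k-1-j$ joints right of $u$. Every $k$-joint polyline has a cut. Its *gain* is
$$\operatorname{gain}(f)=\max_{\text{cuts }(j,q)}\ \max\bigl\{E_{\le q}(f)-A(j,q),\ \ E_{>q}(f)-B(k-1-j,q)\bigr\}.$$
This is the most that we save by replacing one side of a cut with a polyline found by the algorithm. The gain is used only in the analysis, and $A$ and $B$ are the final tables. Note that $\operatorname{gain}(f)\le E(f)$.

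**Lemma 4.1** *Let $G$ be a scale and $f$ a $k$-joint polyline. Suppose that every $k$-joint polyline $h$ with $E(h)\le E(f)+\theta G$ has $\operatorname{gain}(h)\le G$. Then $A(k,n)\le E(f)+\theta G$, and every cut $(j,q)$ of $f$ satisfies*
$$A(j,q)\le E_{\le q}(f)+\theta G,\qquad B(k-1-j,q)\le E_{>q}(f)+\theta G .$$

**Proof:** The definitions of cut and gain are symmetric under reflection, so it suffices to prove the bounds on $A$. Let $(j,q)$ be a cut of $f$ at $u$, or let $(j,q,u)=(k,n,x_n)$. If $u=x_1$, then $q=1$ and $A(j,1)=\min\rho_1$, so the bound holds. Assume that $u>x_1$.

Consider the forward pass at scale $G$. Let $h_t$ be the polyline given by Lemma 3.1 for $f$, $u$, $j$ and the portals used in step 1 of round $t$. It has at most $k$ joints, even if $u$ is one of them, and $E(h_t)\le E(f)+\theta G$. Hence $\operatorname{gain}(h_t)\le G$. Since $h_t$ agrees with $f$ on the columns after $q$,
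$$E_{\le q}(h_t)\le E_{\le q}(f)+\theta G .$$

Suppose that in some round $h_t$ has no stiff joint left of $u$. Then it is tame on $[x_1,u]$, so $A(j,q)\le W_t(j,q)\le E_{\le q}(h_t)$, and we are done. We show that such a round exists.

Assume otherwise. In round $t$, let the leftmost stiff joint of $h_t$ lie on column $r$ and have $d$ joints to its left. Then $0\le d<k$ and $1<r<n$. By Lemma 3.1, $h_t$ is tame on $[x_1,x_r]$. Moreover, *both* $(d,r-1)$ and $(d,r)$ are cuts of $h_t$ at $x_r$. Therefore
$$A(d,p)\le W_t(d,p)\le E_{\le p}(h_t)\le A(d,p)+G\qquad\text{for }p=r-1,\ r. \tag{3}$$

There are fewer than $kn$ pairs $(d,r)$, so one pair occurs in two rounds $s<t$. Apply (3) in both rounds. For $p=r-1$ and $p=r$, the numbers $W_s(d,p)$ and $E_{\le p}(h_t)$ both lie in the interval $[A(d,p),A(d,p)+G]$. Since $\rho_r(h_t(x_r))=E_{\le r}(h_t)-E_{\le r-1}(h_t)$, we obtain
$$\Bigl|\rho_r(h_t(x_r))-\bigl(W_s(d,r)-W_s(d,r-1)\bigr)\Bigr|\le2G .$$
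Step 2 of round $s$ ensured that such a joint is not stiff in any later round. This contradicts the choice of $r$ in round $t$. □

### 4.3 Choosing the scale

A large gain on one side of a cut is useful only if we can approximate the other side to within that gain. We arrange this by looking at the largest scale at which a large gain occurs.

**Theorem 4.2** *For rational abscissae, admissible losses and $k\ge1$, one can compute, in time polynomial in $L$ and $1/\epsilon$, a $k$-joint polyline $P$ and a one-jump fit $P'$ such that*
$$E(P')\le z_k\qquad\text{and}\qquad E(P)\le z_k+\epsilon\,\bigl(z_k-E(P')\bigr).$$

**Proof:** Let $f^*$ be an optimal $k$-joint polyline. Call a $k$-joint polyline $f$ a *witness at scale* $G$ if
$$E(f)\le z_k+2\theta G\qquad\text{and}\qquad\operatorname{gain}(f)>G.$$
The largest scale has no witness: there $G\ge2U$, so the first condition gives $\operatorname{gain}(f)\le E(f)\le U+G/4<G$.

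Suppose first that no scale has a witness. Then Lemma 4.1 applies to $f^*$ at scale $\gamma$, and gives $A(k,n)<z_k+\gamma$. By Lemma 2.2, $E(P)=z_k$. Since $E(P')\le E(P)$, both inequalities hold.

Otherwise, let $G$ be the largest scale that has a witness, and let $f$ be such a witness. Then $2G$ is a scale with no witness. Because
$$E(f)+\theta\cdot2G\le z_k+2\theta\cdot2G,$$
Lemma 4.1 applies at scale $2G$ to both $f$ and $f^*$. For $f^*$ it gives
$$E(P)\le A(k,n)\le z_k+\epsilon G/4 .$$

Now take a cut $(j,q)$ that attains the gain of $f$. One term of (2) is smaller than the corresponding part of $E(f)$ by more than $G$. By Lemma 4.1, the other term exceeds its part by at most $2\theta G$. Thus
$$E(P')<E(f)-G+2\theta G\le z_k-G+4\theta G\le z_k-G/2 .$$
The last two displays imply both inequalities. □

**Corollary 4.3** *For rational abscissae and admissible losses, and in particular for $L_1$- and $L_2$-fitting of rational points, one can compute the following.*

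1. *In polynomial time, a $(k+1)$-joint polyline with error at most $z_k$.*
2. *In time polynomial in $L$ and $1/\epsilon$, a $k$-joint polyline with error at most $z_k+\epsilon(z_k-z_{k+1})$. It is optimal if $z_k=z_{k+1}$.*
3. *In polynomial time, given an attainable rational error bound, a polyline that meets the bound with at most one joint more than the minimum.*

**Proof:** For 1, take $\epsilon=1$ and connect the two parts of $P'$. The same connection shows that $E(P')\ge z_{k+1}$, which gives 2. For 3, apply 1 for $k=1,\dots,n$, and also compute the best line by Lemma 3.2. Among the results that meet the bound, return one with the fewest joints. □

## 5 Limits of the result

We show that three features of Corollary 4.3(1) are needed for admissible losses in general: the extra joint, the free placement of joints, and the planar setting. We reduce from PARTITION [7]. Given positive rationals $a_1,\dots,a_m$, with $m\ge2$ and scaled so that $\sum a_i=1/4$, it is NP-hard to decide whether some choice of signs makes $\sum\pm a_i=0$.

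Place a column at each integer $0,\dots,4m$, and let $Z(x)=3\operatorname{dist}(x,8\mathbb Z)$. The joints of this zigzag are at the *corners* $4,8,\dots,4m-4$. The *window* of a corner $c$ is the interval $(c-1,c+1)$. Define *targets*
$$T_0=T_{4m}=\{0\},\qquad T_{4i-2}=\{-a_i,a_i\}\quad(1\le i\le m),$$
and $T_x=[-\frac12,\frac12]$ for all other columns. A polyline $f$ is *on target* if $f(x)-Z(x)\in T_x$ at every column.

**Lemma 5.1** *Some polyline is on target and has joints only at corners if and only if the PARTITION instance has a solution.*

**Proof:** If $f$ has joints only at corners, then $g=f-Z$ is the linear interpolant of the values $s_i=g(4i)$. The targets require $s_0=s_m=0$ and $s_{i-1}+s_i=\pm2a_i$. Equivalently, the sequence $(-1)^is_i$ starts at $0$, moves by steps $\pm2a_i$, and returns to $0$. Any such sequence has $|s_i|\le\frac12$, so the remaining targets are met automatically. □

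We need one further observation. At a corner $c$, the second difference $Z(c-1)-2Z(c)+Z(c+1)$ equals $6$ if $8$ divides $c$, and $-6$ otherwise. If $|f-Z|\le1$ on all columns, the second difference of $f$ at $c$ has the same sign. Hence $f$ has a joint in each window, bending in the same direction as $Z$.

**Theorem 5.2** *For continuous piecewise-linear admissible losses, not necessarily convex, it is NP-hard to compute a $k$-joint polyline with error $z_k$.*

**Proof:** Let $k=m-1$ and $n=4m+1$. Define a linear form $\Phi(f)=\sum_xw_xf(x)$ by
$$\Phi(f)=\sum_{i=1}^{m-1}(-1)^i\Bigl[2f(4i)-\bigl(2f(4i-1)-f(4i-2)\bigr)-\bigl(2f(4i+1)-f(4i+2)\bigr)\Bigr].$$
Then $|w_x|\le2$ and $\Phi(Z)=0$. With $K=4n+2$, give column $x$ the loss
$$\rho_x(Z(x)+t)=2+w_xt+K\operatorname{dist}(t,T_x).$$
This loss is nonnegative for $|t|\le1$, and it is at least $K/2>2n$ for $|t|>1$. For every polyline $f$,
$$E(f)=2n+\Phi(f)+K\sum_x\operatorname{dist}\bigl(f(x)-Z(x),T_x\bigr).$$

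Suppose that a $k$-joint polyline $f$ has $E(f)\le2n$. Then $|f-Z|\le1$ on all columns, so $f$ has exactly one joint in each window and no others. Let $\ell$ and $\ell'$ be the lines meeting in the window of $4i$. The two inner parentheses in the $i$th term of $\Phi(f)$ equal $\ell(4i)$ and $\ell'(4i)$. The value $f(4i)$ is their maximum for even $i$ and their minimum for odd $i$. The $i$th term therefore equals $|\ell(4i)-\ell'(4i)|$. It follows that every joint is at its corner and that $f$ is on target.

Conversely, a polyline with these two properties has error $2n$. By Lemma 5.1, $z_k\le2n$ exactly when the PARTITION instance has a solution. □

In the *column model*, joints must lie on columns. In the *space model*, we fit an $x$-monotone polyline in $\mathbb R^3$, that is, a pair $(f_1,f_2)$ of polylines. An abscissa counts as one joint if either component bends there. The error is the sum of the errors of the components, each with its own losses.

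**Theorem 5.3** *Fix $0<\eta<1$, and allow continuous piecewise-linear admissible losses, not necessarily convex. In both the column model and the space model, it is NP-hard to compute a polyline with at most $k+k^{1-\eta}$ joints whose error is at most the $k$-joint optimum of that model.*

**Proof:** Let $R=(2m)^{\lceil1/\eta\rceil}$. Use the columns $0,\dots,4mR$, and repeat the targets with period $4m$. This gives $R$ consecutive copies of the construction. Let $k=Rm-1$ be the number of corners of $Z$ in $(0,4mR)$. Then $k^{1-\eta}<R/2$.

In the column model, use the losses $\rho_x(Z(x)+t)=\operatorname{dist}(t,T_x)$. In the space model, use these losses for $f_2$, and the losses $|v-Z(x)|$ for $f_1$. If the PARTITION instance has a solution, repeat the function $g$ of Lemma 5.1 periodically. Then $Z+g$, respectively $(Z,Z+g)$, has $k$ joints and error zero.

Conversely, suppose that a polyline has error zero and fewer than $k+R/2$ joints. Each of the $k$ windows contains a joint; mark one in each. Fewer than $R/2$ joints are unmarked, and each of them is within distance $3$ of at most two copies. So some copy has no unmarked joint within distance $3$.

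We claim that the marked joint of every corner $c$ in this copy, including its ends, is at $c$. In the column model, $c$ is the only column in the window. In the space model, $f_1$ has just one joint in $(c-3,c+3)$, and it lies in the window. Since $f_1$ agrees with $Z$ at $c\pm1$ and $c\pm2$, its two lines are those of $Z$, which meet at $c$.

The proof of Lemma 5.1, applied on this copy, now gives a solution of the PARTITION instance. Thus the computed polyline has error zero exactly when a solution exists. □

## 6 Concluding remarks

Two properties of planar polylines drive the algorithm. A joint can slide off a column when the loss there is constant, and the loss at a joint nearly determines where the joint can be held. Theorem 5.3 shows that the conclusion fails in two natural models where joints cannot slide freely.

We have made no attempt to lower the exponent of the running time, and a faster version for $L_1$ and $L_2$ would be useful. The number of scales depends on the length of the input, and we do not know a strongly polynomial algorithm. It would also be interesting to know whether a bounded number of jumps suffices for continuous piecewise polynomials of higher degree. There, adjacent pieces can be held together by a tangency rather than by a data point.
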